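\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{Exponential Stability of Concurrent Learning Adaptive Model Predictive Control with Finitely Many Pseudospectral Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies an adaptive predictive controller in which the input and the parameter estimate jointly minimize an infinite-horizon quadratic cost plus a penalty on the misfit to recorded data. It is shown that the Radau pseudospectral transcription, with a fixed and sufficiently large number of nodes, stabilizes the true plant exponentially. Earlier results gave asymptotic stability of the estimated model, and only ultimate boundedness after transcription. The predicted states are confined to a large ball, and the nodal inputs are applied through a hold. The result is valid on any compact set of null-controllable states. It requires a stabilizable linearization, data that determine the parameter accurately enough, a large enough penalty weight, and nearly global solution of the program. The closed-loop cost is nearly optimal, and the estimate converges to the true parameter if the data are exact. Examples show that the conditions on the linearization and on the weight cannot be omitted.
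\end{abstract}

\section{Introduction}
Model predictive control (MPC) computes each input by optimizing a predicted trajectory. In an adaptive implementation, this prediction differs from the response of the plant for two reasons: the parameters are estimated, and the optimal control problem is replaced by a finite nonlinear program (NLP). A stability theorem for the implemented controller has to account for both.

Concurrent learning \cite{CJ} estimates the parameters with the help of recorded data, and was combined with MPC in \cite{CMHH}. Anubi \cite{Anubi} made the estimate a decision variable of the MPC problem, and transcribed that problem by the infinite-horizon Legendre-Gauss-Radau (LGR) method of \cite{FR,GHR}. The main theorem there, \cite[Theorem~2]{Anubi}, states asymptotic stability and parameter convergence for the untranscribed problem, assuming exciting data and feasibility at all times. Its closed loop is $\dot x=f(x,u,\hat\theta)$, which is driven by the estimate instead of the true parameter. For the NLP, \cite[Theorem~3]{Anubi} states ultimate boundedness of the same loop, using an error bound that presupposes a smooth optimal solution.

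Since then, stability of the true plant has been proved when the error of a one-step prediction model is proportional to the state and input \cite{KR,SWSBM}, also for infinite horizons \cite{MWPNG}. K\"ohler \cite{Kohler} treats linearly parametrized discrete-time models without excitation, semiglobally for stable plants and regionally for stabilizable ones. These results do not cover global collocation. That method has no one-step model, a shifted solution is in general infeasible, and even the solvability of its equations has to be proved. Stability with a finitely parametrized infinite horizon was obtained in \cite{MD} for known linear plants, where the predictions are exact.

On the numerical side, the convergence theorems of \cite{GKR,RZL} relax the collocation equations, and those of \cite{HHMRW,HLMRW} assume a sufficiently smooth minimizer satisfying a coercivity condition. All concern finite horizons. Truncation errors on an infinite horizon are studied in \cite{ER}, where divergence in floating-point arithmetic is also reported. No convergence theorem for the infinite-horizon LGR program appears to be available.

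In this paper, the conclusion of \cite[Theorem~2]{Anubi} is strengthened to exponential stability, and is proved for the \emph{true plant} under the \emph{finite NLP}, with each of the three time maps of \cite{Anubi}. In the absence of disturbances, the ultimate bound on the state is therefore zero once the number of nodes exceeds a threshold. This remains so under small errors in the data. Feasibility at all times is proved, the gain from small disturbances is linear, and the cost is within a prescribed factor of the known-parameter optimum. Optimal controls need not be smooth or unique, and need not exist.

The result is semiglobal in the null-controllable region. The parameter set is taken compact, and the plant must have a stabilizable linearization, as in \cite{CA}. The latter is not among the hypotheses listed in \cite{Anubi}, but without it the controller of \cite{Anubi} can leave the plant unstable. Informative data are still needed, so the result does not subsume \cite{Kohler}.

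The main new tools are an energy inequality and a Sobolev inequality for LGR collocation on the half-line, both uniform in the number of nodes. They are combined with four known ideas: relaxed dynamic programming \cite{GR}, proportional error bounds \cite{KR,SWSBM}, consistent approximations \cite{Polak}, and the solution of discretized equations by stability and contraction \cite{Keller}.

Section~\ref{Notation} fixes the notation, and Section~\ref{Learning} describes the plant and the data. Section~\ref{Scheme} proves stability for every transcription that is consistent in a specified sense. Section~\ref{Pseudo} proves that the LGR transcription is consistent. Examples and conclusions are given in Sections~\ref{Examples} and~\ref{Conclusion}.

\section{Notation}\label{Notation}
Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_W^2=x^TWx$. For signals on $[0,\infty)$, $\|\cdot\|_2$ is the $\mathcal L_2$ norm and $\|\cdot\|_\infty$ is the supremum norm. The Sobolev space of signals with $z,\dot z\in\mathcal L_2$ is denoted by $\cH^1$. The letter $C$ denotes positive constants that do not depend on the number of nodes or on a node index, and $a\asymp b$ means $a/C\le b\le Ca$. Linear changes of coordinates reduce positive definite weights $Q$ and $R$ to identities, so the costs are written as
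\[
\ell(x,u)=\|x\|^2+\|u\|^2,\qquad J(\xi,v)=\int_0^\infty \ell(\xi(t),v(t))\,dt .
\]

\section{Concurrent Learning}\label{Learning}
The plant is
\begin{equation}\label{plant}
\dot x=f(x,u,\theta)+d,\qquad x(0)=x_0,
\end{equation}
with state $x\in\R^n$, input $u\in\cU\subset\R^m$, unknown parameter $\theta\in\Theta\subset\R^p$, and a bounded measurable disturbance $d$. The following assumptions are used.
\begin{itemize}
\item[(A1)] $f$ is continuously differentiable, $\Theta$ is compact, and $f(0,0,\vt)=0$ for all $\vt\in\Theta$.
\item[(A2)] $\cU$ is compact and contains $0$ in its interior.
\item[(A3)] For $d=0$, solutions exist on $[0,\infty)$ for every initial state, every parameter in $\Theta$ and every measurable input with values in $\cU$.
\item[(A4)] $\theta$ lies in a compact set $\Theta_s\subset\Theta$ on which the pair $(f_x(0,0,\vt),f_u(0,0,\vt))$ is stabilizable.
\end{itemize}
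The controller searches all of $\Theta$, which may contain unstabilizable models. The set $\Theta_s$ serves only to make the constants uniform in $\theta$.

For a record $(x_H,u_H)$ of length $T_H$, the data term of \cite{Anubi} is
\begin{equation}\label{data}
\epsilon(\vt)=\int_0^{T_H}\|\dot x_H-f(x_H,u_H,\vt)\|^2\,dt .
\end{equation}
Excitation is used there to obtain $\epsilon(\vt)\ge\lambda\|\vt-\theta\|^2$. Here this inequality is taken as the hypothesis, and an error is allowed in it.

\begin{definition}[Informative Data]
Let $\lambda>0$ and $\Delta\ge0$. A continuous function $\epsilon:\Theta\to[0,\infty)$ is $(\lambda,\Delta)$-informative if
\[
\sqrt{\epsilon(\theta)/\lambda}\le\Delta
\qquad\text{and}\qquad
\sqrt{\epsilon(\vt)/\lambda}\ge\|\vt-\theta\|-\Delta\quad\text{for all }\vt\in\Theta .
\]
\end{definition}

Exact data satisfying the inequality of \cite{Anubi} give $\Delta=0$. Noise, quadrature and numerical differentiation are covered if they change $\sqrt\epsilon$ by at most $\sqrt\lambda\,\Delta$.

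\begin{lemma}\label{Ldata}
If $\epsilon$ is $(\lambda,\Delta)$-informative and $\epsilon(\vt)\le\min_\Theta\epsilon+b$, then $\|\vt-\theta\|\le2\Delta+\sqrt{b/\lambda}$.
\end{lemma}
\begin{proof}
Since $\epsilon(\vt)\le\epsilon(\theta)+b\le\lambda\Delta^2+b$, it follows that $\|\vt-\theta\|-\Delta\le\Delta+\sqrt{b/\lambda}$.
\end{proof}

\section{Concurrent Learning Adaptive Model Predictive Control Scheme}\label{Scheme}
The scheme is formulated so that exact and transcribed predictions can be treated together. A \emph{field} is a $C^1$ map $g:\R^n\times\R^m\to\R^n$ with $g(0,0)=0$. A solution $(\xi,v)$ of $\dot\xi=g(\xi,v)$ is called \emph{regular}, with switching time $T\ge0$ and gain $K$, if $v$ is a step function with finitely many steps on $[0,T)$, $v=K\xi$ on $[T,\infty)$, the matrix $g_x(0,0)+g_u(0,0)K$ is Hurwitz, and $\xi(t)\to0$. Such a solution decays exponentially.

\begin{definition}[Consistent Transcription]
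A transcription assigns to each integer $N$ and field $g$ a set $\cP_N(g)$ of pairs $(\xi,v)$ of bounded, square integrable signals, called predictions. It is consistent if the following hold.
\begin{itemize}
\item[(C0)] The zero pair is a prediction. If $s>0$ and $(\xi,v)\in\cP_N(g(s\,\cdot,s\,\cdot)/s)$, then $(s\xi,sv)\in\cP_N(g)$.
\item[(C1)] For each $T$ there are numbers $\mu_N(T)\to0$ such that, for all $g$ and all $(\xi,v)\in\cP_N(g)$,
\[
\sup_{t\le T}\Big\|\xi(t)-\xi(0)-\int_0^tg(\xi,v)\Big\|\le\mu_N(T)\big(\|\xi\|_2+\|g(\xi,v)\|_2\big).
\]
\item[(C2)] Let $(\xi,v)$ be a regular solution for $g$ with switching time $T$. Let $N_j\to\infty$ and $x^j\to\xi(0)$, and let fields $g_j$ converge to $g$ in $C^1$ on compact sets. Then, for large $j$, there are uniformly bounded $(\xi^j,v^j)\in\cP_{N_j}(g_j)$ with $\xi^j(0)=x^j$ and $J(\xi^j,v^j)\to J(\xi,v)$. Each value of $v^j$ either is a value of $v$ on $[0,T)$ or has norm at most $\sup_{t\ge T}\|v(t)\|+o(1)$, uniformly in time.
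\end{itemize}
\end{definition}

The exact solutions of $\dot\xi=g(\xi,v)$ form a consistent transcription that does not depend on $N$. Indeed, (C1) holds with $\mu_N=0$. Property (C2) follows from continuous dependence on bounded intervals, together with a quadratic Lyapunov function that is valid near the origin for all large $j$.

Let $T_s>0$ be the sampling time, $t_k=kT_s$ and $x_k=x(t_k)$. Given $\gamma>0$ and a radius $r$, the problem at the state $x$ is
\begin{equation}\label{ocp}
\min_{\xi,v,\vt}\ J(\xi,v)+\gamma\,\epsilon(\vt)
\end{equation}
subject to
\begin{equation}\label{con}
(\xi,v)\in\cP_N(f(\cdot,\cdot,\vt)),\quad \xi(0)=x,\quad v(t)\in\cU,\quad \|\xi\|_\infty\le r,\quad \vt\in\Theta .
\end{equation}
At time $t_k$, the solver returns any point $(\xi_k,v_k,\hat\theta_k)$ that is feasible at $x_k$ and whose objective is within $\sigma\|x_k\|^2$ of the infimum. Here $\sigma\ge0$ is a tolerance, taken positive if the infimum need not be attained. The input
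\begin{equation}\label{law}
u(t)=v_k(t-t_k),\qquad t_k\le t<t_{k+1},
\end{equation}
is applied to the plant \eqref{plant}. The intersample update law of \cite{Anubi} does not affect the input and is not needed.

\subsection{Stability Analysis}
In this subsection, (A1)--(A4) hold and the transcription is consistent. Let $V(x,\theta)$ be the infimum of $J$ over the undisturbed trajectories of the plant that start at $x$ and have inputs in $\cU$. This function, which the controller never computes, is the Lyapunov function. Define
\[
\Omega(s,c)=\{(x,\theta):\ \|x\|\le s,\ \theta\in\Theta_s,\ V(x,\theta)\le c\}.
\]

Three facts are needed. First, there are $\rho_0,c_0>0$ with
\begin{equation}\label{Vup}
V(x,\theta)\le c_0\|x\|^2\qquad(\|x\|\le\rho_0,\ \theta\in\Theta_s).
\end{equation}
This holds because a stabilizing linear feedback for one parameter works near the origin for all nearby parameters, and $\Theta_s$ is compact.

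Second, there is $c_1>0$ such that every undisturbed trajectory $y$ satisfies
\begin{equation}\label{Vlow}
\int_t^{t+T_s}\ell(y,u)\ge c_1\min\{\|y(t)\|^2,1\}.
\end{equation}
Indeed, $\psi=\min\{\|y\|^2,1\}$ satisfies $\psi\le\ell$ and $|\dot\psi|\le C\ell$, so $\psi(t)\le(T_s^{-1}+C)\int_t^{t+T_s}\ell$.

Third, for a forward complete system with inputs in a compact set, the states reachable from a compact set in bounded time form a bounded set \cite[Proposition~5.1]{LSW}. By Gronwall's inequality and compactness, the bound can be taken uniform over $\Theta$ and over all sufficiently small disturbances.

The next lemma shows that the problem has a feasible point that is nearly as good as the true optimum.

\begin{lemma}\label{Lup}
For all $r_1,c,\eta>0$ there are $r,N_0,\delta>0$ with the following property. If $(x,\theta)\in\Omega(r_1,c)$, $N\ge N_0$, $\vt\in\Theta$ and $\|\vt-\theta\|\le\delta$, then some $(\xi,v,\vt)$ satisfies \eqref{con} and
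\[
J(\xi,v)\le V(x,\theta)+\eta\|x\|^2 .
\]
\end{lemma}
\begin{proof}
For $x=0$, take the zero prediction. If the lemma is false, there are $(x^j,\theta^j)\in\Omega(r_1,c)$ with $x^j\ne0$, integers $N_j\ge j$, and parameters with $\|\vt^j-\theta^j\|\le1/j$, for which no such point exists with $r=j$. Pass to a subsequence with $(x^j,\theta^j)\to(x,\theta)$.

\emph{Case $x\ne0$.} Choose inputs whose costs at $(x^j,\theta^j)$ are at most $V(x^j,\theta^j)+1/j$. For $0<\rho\le\rho_0/2$, each trajectory meets the ball of radius $\rho$ by time $(c+1)/\rho^2$. Up to that time, the same input applied at $(x,\theta)$ gives a trajectory that differs by $o(1)$, by the reachability bound and Gronwall's inequality. Hence \eqref{Vup} gives $V(x,\theta)\le\liminf V(x^j,\theta^j)+4c_0\rho^2$. Letting $\rho\to0$,
\begin{equation}\label{lsc}
V(x,\theta)\le\liminf_j V(x^j,\theta^j).
\end{equation}
Now follow a nearly optimal input at $(x,\theta)$ up to a time $T$ at which the state is very small. Approximate it in $\mathcal L_1[0,T]$ by a step function with values in $\cU$, and continue with a stabilizing linear feedback. This produces a regular solution of cost at most $V(x,\theta)+\eta\|x\|^2/2$, whose input after $T$ lies in a closed ball about $0$ interior to $\cU$. Apply (C2) with $g_j=f(\cdot,\cdot,\vt^j)$. For large $j$, the resulting predictions are feasible, and by \eqref{lsc} they meet the cost bound. This is a contradiction.

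\emph{Case $x=0$.} Put $s_j=\|x^j\|$, and assume $x^j/s_j\to\zeta$. Let $(A,B)$ be the linearization at $\theta$, let $W$ be the stabilizing solution of $A^TW+WA-WBB^TW+I=0$, and put $K=-B^TW$. Then
\[
\ell(y,u)+2y^TW(Ay+Bu)=\|u-Ky\|^2\ge0 .
\]
Given $\beta>0$, there is $\rho>0$ such that, for large $j$,
\[
\big|2y^TW\big(f(y,u,\theta^j)-Ay-Bu\big)\big|\le\beta\,\ell(y,u)\qquad(\|y\|\le\rho,\ u\in\cU).
\]
For small $u$ this follows from continuity of the Jacobian. For the remaining $u$ it holds because $\ell$ is bounded below and $y$ is small. By \eqref{Vup} and \eqref{Vlow}, nearly optimal trajectories from $x^j$ stay in $\|y\|\le\rho$ and tend to zero. Integrating $(1+\beta)\ell+\frac{d}{dt}\|y\|_W^2\ge0$ along them gives $(1+\beta)V(x^j,\theta^j)\ge\|x^j\|_W^2$. Since $\beta$ is arbitrary,
\[
\liminf_j V(x^j,\theta^j)/s_j^2\ge\|\zeta\|_W^2 .
\]
The fields $g_j(y,u)=f(s_jy,s_ju,\vt^j)/s_j$ converge to $Ay+Bu$ in $C^1$ on compact sets. Apply (C2) to the solution $e^{(A+BK)t}\zeta$, with $T=0$ and initial states $x^j/s_j$, and rescale by (C0). The predictions obtained have supremum norm $O(s_j)$, so they are feasible for large $j$. Their cost is $s_j^2(\|\zeta\|_W^2+o(1))$, which is again a contradiction.
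\end{proof}

Conversely, every feasible point of moderate cost is nearly realized by the plant.

\begin{lemma}\label{Llow}
For all $r,r_1,c_3,\eta>0$ there are $N_0,\delta>0$ with the following property. Let $N\ge N_0$, $\theta\in\Theta_s$ and $\|x\|\le r_1$. Let $(\xi,v,\vt)$ satisfy \eqref{con}, and suppose that
\[
J(\xi,v)\le c_3\|x\|^2,\qquad\|\vt-\theta\|\le\delta,\qquad\|d\|_\infty\le\delta\|x\| .
\]
Let $y_d$ and $y_0$ be the responses of the plant to $v$ from $x$, with and without the disturbance. Then
\begin{equation}\label{onestep}
\int_0^{T_s}\ell(y_0,v)+V(y_d(T_s),\theta)\le J(\xi,v)+\eta\|x\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Set $d=0$ after $T_s$, and fix $T>T_s$. For $\|y\|\le r+1$ and $u\in\cU$, (A1) shows that $f$ is Lipschitz in $y$ and that
\[
\|f(y,u,\vt)\|\le L(\|y\|+\|u\|),\qquad
\|f(y,u,\vt)-f(y,u,\theta)\|\le\omega(\delta)(\|y\|+\|u\|),
\]
where $\omega(\delta)\to0$ as $\delta\to0$. By (C1), $\xi$ therefore satisfies the integral equation of $y_d$ on $[0,T]$ up to an error of at most $C_T(\mu_N(T)+\omega(\delta)+\delta)\|x\|$. The same holds for $y_0$. Gronwall's inequality gives
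\[
\|y_d(t)-\xi(t)\|\le\beta\|x\|,\qquad\|y_0(t)-\xi(t)\|\le\beta\|x\|\qquad(t\le T),
\]
where $\beta\to0$ as $N\to\infty$ and $\delta\to0$. Once $\beta r_1<1$, this estimate also keeps both responses inside the ball of radius $r+1$, which justifies its use.

There is $t^*\in[T_s,T]$ with $\|\xi(t^*)\|^2\le c_3\|x\|^2/(T-T_s)$. Thus $\|y_d(t^*)\|\le\beta'\|x\|$, where $\beta'=\beta+\sqrt{c_3/(T-T_s)}$. If $\beta'r_1\le\rho_0$, then \eqref{Vup} yields
\[
V(y_d(T_s),\theta)\le\int_{T_s}^{t^*}\ell(y_d,v)+c_0\beta'^2\|x\|^2 .
\]
By the Cauchy-Schwarz inequality, the left side of \eqref{onestep} is at most
\[
J(\xi,v)+\big(2\beta\sqrt{c_3T}+\beta^2T+c_0\beta'^2\big)\|x\|^2 .
\]
It remains to choose first $T$, and then $N_0$ and $\delta$.
\end{proof}

The stability result can now be stated.

\begin{theorem}\label{Tgen}
Suppose that (A1)--(A4) hold and that the transcription is consistent. Fix $T_s>0$, $r_0\ge1$, $c>0$ and $\kappa\in(0,1]$. For every sufficiently large $r$, there are positive constants $N_*,\gamma_*,\delta_*,M,\alpha$ with the following property. Let $(x_0,\theta)\in\Omega(r_0,c)$, let $\epsilon$ be $(\lambda,\Delta)$-informative, and suppose that
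\begin{equation}\label{tuning}
N\ge N_*,\qquad\max\{\Delta,\sigma,\|d\|_\infty\}\le\delta_*,\qquad
\gamma\lambda\ge\gamma_*\big(\|x_0\|+\|d\|_\infty\big)^2 .
\end{equation}
Then \eqref{con} is feasible at every sampling instant, and the plant \eqref{plant} under the control \eqref{law} satisfies
\begin{align}
\|x(t)\|&\le M\big(e^{-\alpha t}\|x_0\|+\|d\|_\infty\big),\label{res1}\\
\|\hat\theta_k-\theta\|&\le2\Delta+M\|x_k\|/\sqrt{\gamma\lambda}.\label{res2}
\end{align}
If $d=0$, then also
\begin{equation}\label{res3}
J(x,u)\le(1+\kappa)\,V(x_0,\theta).
\end{equation}
The constants do not depend on $N$, $\gamma$, the data, or the pair $(x_0,\theta)\in\Omega(r_0,c)$.
\end{theorem}
\begin{proof}
\emph{Choice of constants.} Let $r_1\ge r_0$ bound all states reachable from the ball of radius $r_0$ within time $(2c/c_1+1)T_s$, under sufficiently small disturbances. Put $c_2=\max\{c_0,c/\rho_0^2\}$. By \eqref{Vup} and \eqref{Vlow},
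\begin{equation}\label{sandwich}
c_1r_1^{-2}\|x\|^2\le V(x,\theta)\le c_2\|x\|^2\qquad\text{on }\Omega(r_1,c).
\end{equation}
Put $c_3=c_2+2$, $\eta=\min\{1,\kappa c_1/(6r_1^2)\}$ and $q=1-c_1/(2r_1^2c_2)$. Let $r$ be at least the radius given by Lemma~\ref{Lup}, and choose $N_*$ and $\delta$ so that both Lemma~\ref{Lup} and Lemma~\ref{Llow} apply.

By Gronwall's inequality, there is $C_0$ such that
\begin{equation}\label{inter}
\|x(t)\|\le C_0\big(\|x_k\|+\|d\|_\infty\big)\qquad(t_k\le t\le t_{k+1})
\end{equation}
whenever $\|x(t)\|\le r_1$ on this interval and $\|v_k\|_2^2\le c_3\|x_k\|^2$. Define
\[
C_1=c_0C_0^2(1+1/\delta)^2,\qquad M_0^2=r_1^2\max\{c_2,C_1\}/c_1,\qquad\gamma_*=4c_3M_0^2/\delta^2 .
\]
Finally, take $\delta_*\le\min\{\eta,\delta/4\}$ so small that the reachability bound applies, $C_0(1+1/\delta)\delta_*\le\rho_0$, and $C_1\delta_*^2\le c$.

\emph{Induction.} Write $V_k=V(x_k,\theta)$. It is claimed that, for all $k$,
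\begin{equation}\label{claim}
(x_k,\theta)\in\Omega(r_1,c),\qquad V_k\le\max\{q^kV_0,\ C_1\|d\|_\infty^2\}.
\end{equation}
This is true for $k=0$. Assume it up to $k$. Then $\|x_k\|\le M_0(\|x_0\|+\|d\|_\infty)$ by \eqref{sandwich}.

Let $\vt^\circ$ minimize $\epsilon$. By Lemma~\ref{Ldata}, $\|\vt^\circ-\theta\|\le2\Delta\le\delta$. Lemma~\ref{Lup} thus supplies a feasible point with parameter $\vt^\circ$. Comparison with that point gives
\begin{equation}\label{compare}
J(\xi_k,v_k)+\gamma\big(\epsilon(\hat\theta_k)-\epsilon(\vt^\circ)\big)\le V_k+2\eta\|x_k\|^2\le c_3\|x_k\|^2 .
\end{equation}
Both terms on the left are nonnegative. Hence Lemma~\ref{Ldata} and \eqref{tuning} give
\begin{equation}\label{par}
\|\hat\theta_k-\theta\|\le2\Delta+\sqrt{c_3/(\gamma\lambda)}\,\|x_k\|\le\delta .
\end{equation}

Suppose first that $\delta\|x_k\|>\|d\|_\infty$. Let $\Lambda_k$ be the integral in \eqref{onestep} at this step. By \eqref{Vlow}, $\Lambda_k\ge c_1r_1^{-2}\|x_k\|^2$, so $3\eta\|x_k\|^2\le\kappa\Lambda_k/(1+\kappa)$. Lemma~\ref{Llow} and \eqref{compare} then yield
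\begin{equation}\label{decrease}
V_{k+1}\le V_k-\Lambda_k+3\eta\|x_k\|^2\le V_k-\frac{\Lambda_k}{1+\kappa}\le qV_k .
\end{equation}
Suppose instead that $\delta\|x_k\|\le\|d\|_\infty$. Then $\|x_k\|<1\le r_0$, so \eqref{inter} applies. Together with \eqref{Vup}, it gives $V_{k+1}\le C_1\|d\|_\infty^2\le c$.

It remains to bound the state. Let $j\le k$ be the last index with $\|x_j\|\le r_0$. Each of the steps $j+1,\dots,k$ falls under the first case, and lowers $V$ by at least $c_1/2$. Hence $k-j\le2c/c_1$. By the definition of $r_1$, $\|x(t)\|\le r_1$ on $[t_j,t_{k+1}]$. This proves \eqref{claim}.

\emph{Conclusion.} The bound \eqref{res1} follows from \eqref{sandwich}, \eqref{inter} and \eqref{claim}, and \eqref{res2} follows from \eqref{par}. If $d=0$, then $\Lambda_k$ is the cost actually incurred in step $k$. The second case then occurs only when $x_k=0$, and \eqref{compare} forces the input to vanish. Summing \eqref{decrease} gives \eqref{res3}.
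\end{proof}

\begin{remark}\label{Rdomain}
If a state can be steered asymptotically to the origin, then $V$ is bounded near that state, by \eqref{Vup} and continuous dependence. Every compact set of null-controllable states is therefore covered by suitable $r_0$ and $c$. Moreover, for $d=0$, the last condition in \eqref{tuning} holds near the origin for every $\gamma>0$. Local exponential stability thus holds for every weight.
\end{remark}

\begin{remark}
No rank condition is needed. Suppose only that $\epsilon$ is continuous and vanishes exactly at $\theta$. By compactness, it is $(\lambda,\delta_*)$-informative for some $\lambda>0$. Under \eqref{tuning} with $d=0$, the state decays exponentially, and \eqref{compare} gives $\epsilon(\hat\theta_k)\to0$. Hence $\hat\theta_k\to\theta$.
\end{remark}

\section{Pseudospectral Implementation}\label{Pseudo}
In this section, the LGR transcription is defined and shown to be consistent. Prediction time is written as $\phi(\nu)$ with $\nu\in[-1,1)$, where $\phi$ is one of the maps used in \cite{Anubi,GHR}:
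\begin{equation}\label{maps}
\phi_a(\nu)=\frac{1+\nu}{1-\nu},\qquad\phi_b(\nu)=\log\frac2{1-\nu},\qquad\phi_c(\nu)=2\log\frac2{1-\nu}.
\end{equation}
Put $S=\phi'$. Let $P_N$ be the Legendre polynomial of degree $N\ge8$, and define
\[
\Pi=\tfrac12(P_{N-1}+P_N),\qquad\Psi=\tfrac12(P_{N-1}-P_N).
\]
The LGR nodes $-1=\nu_1<\dots<\nu_N<1$ are the zeros of $\Pi$, and $\nu_{N+1}=1$. The quadrature weights, nodal times and step lengths are, for $1\le i\le N$,
\begin{equation}\label{weights}
w_i=\frac{1-\nu_i}{N^2\Psi(\nu_i)^2},\qquad\tau_i=\phi(\nu_i),\qquad h_i=w_iS(\nu_i).
\end{equation}
For a polynomial $X$, write $X_i=X(\nu_i)$ and $\dot X_i=X'(\nu_i)/S(\nu_i)$. The NLP, over $\R^n$-valued polynomials $X$ of degree at most $N$, is
\begin{equation}\label{nlp}
\min_{X,U,\vt}\ \sum_{i=1}^Nh_i\,\ell(X_i,U_i)+\gamma\,\epsilon(\vt)
\end{equation}
subject to
\begin{equation}\label{nlpcon}
\dot X_i=f(X_i,U_i,\vt),\quad U_i\in\cU,\quad\|X_i\|\le r\quad(1\le i\le N),\qquad X_1=x_k,\quad\vt\in\Theta .
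\end{equation}
Apart from the bound $r$ and the more general data term, this is the NLP of \cite{Anubi}.

For nodal values $y=(y_i)$, let $[y]$ be the step function that equals $y_i$ on the interval
\[
h_1+\dots+h_{i-1}\le t<h_1+\dots+h_i,
\]
and is zero after the last interval. The applied input is $v_k=[U]$, so $U_i$ is held for $h_i$ time units. This replaces the Lagrange interpolant of \cite{Anubi}, which can leave $\cU$ between nodes. Let $\cP_N(g)$ consist of the pairs $([X],[U])$ with $\dot X_i=g(X_i,U_i)$ for all $i$. Then \eqref{nlp}--\eqref{nlpcon} is exactly \eqref{ocp}--\eqref{con}.

\subsection{Stability Considerations}
Two classical facts are used \cite{Nevai,Szego}. First, the rule $\sum w_ig(\nu_i)$ integrates polynomials of degree at most $2N-2$ exactly over $[-1,1]$. Second, the estimates for Jacobi zeros and Christoffel numbers give, for $1\le i\le N$,
\[
\arccos\nu_i-\arccos\nu_{i+1}\asymp N^{-1},\qquad w_i\asymp N^{-1}(1-\nu_i^2)^{1/2}+N^{-2}.
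\]
With $i'=N+1-i$, it follows that
\begin{equation}\label{nodes}
1-\nu_i\asymp\frac{i'^2}{N^2},\qquad1+\nu_i\asymp\frac{(i-1)^2}{N^2},\qquad w_i\asymp\nu_{i+1}-\nu_i\asymp\frac{i\,i'}{N^3}.
\end{equation}
Consequently, for each map in \eqref{maps} there is $h_*>0$, independent of $N$, such that
\begin{equation}\label{mesh}
\tau_{i+1}-\tau_i\asymp h_i\asymp h_{i+1}\quad(i<N),\qquad h_N\ge h_* .
\end{equation}

Define $|y|_0=\|[y]\|_2=(\sum h_i\|y_i\|^2)^{1/2}$ and $|X|_1=|X|_0+|\dot X|_0$. The latter is a norm on polynomials of degree at most $N$, because $X'$ is determined by its $N$ nodal values.

The quadrature misses the derivative of a quadratic Lyapunov function by one degree, and the resulting error has the destabilizing sign. The following lemma shows that this error is uniformly small.

\begin{lemma}[Energy and Sobolev Inequalities]\label{Lenergy}
For each map in \eqref{maps}, every polynomial $X$ of degree at most $N$, and every positive definite matrix $W$,
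\begin{gather}
2\sum_ih_iX_i^TW\dot X_i\ge-\|X_1\|_W^2-C\|W\|N^{-2/3}|X|_1^2,\label{energy}\\
\|X_i-X_j\|\le C|\tau_i-\tau_j|^{1/2}|X|_1,\qquad\|X_i\|\le C|X|_1\qquad(1\le i,j\le N).\label{sobolev}
\end{gather}
\end{lemma}
\begin{proof}
Let $a\in\R^n$ be such that $X-a\Pi$ has degree less than $N$. For polynomials $g$ of degree at most $2N-1$, the error $\int g-\sum w_ig(\nu_i)$ is proportional to the coefficient of $\nu^{2N-1}$. It equals $1$ for $g=(\Pi^2)'$, since $\Pi(1)=1$ and $\Pi$ vanishes at the nodes. Taking $g=(\|X\|_W^2)'$ gives
\begin{equation}\label{identity}
2\sum_ih_iX_i^TW\dot X_i=\|X(1)\|_W^2-\|X_1\|_W^2-\|a\|_W^2 .
\end{equation}
It will be shown that there is a scalar function $\chi$ such that $Y=X+a\chi$ satisfies
\begin{equation}\label{three}
\int_{-1}^1\frac{\|Y'\|^2}{S}\,d\nu\le|\dot X|_0^2,\qquad|\chi(\nu_i)|\le C\sqrt{h_i},\qquad\|a\|^2\le CN^{-2/3}|X|_1^2 .
\end{equation}

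\emph{Logarithmic maps.} Here $S=b/(1-\nu)$ with $b\in\{1,2\}$. Taking $g=(1-\nu)\|X'\|^2$ in the error formula gives
\[
\int_{-1}^1\frac{\|X'\|^2}{S}\,d\nu+\frac{N}{2b}\|a\|^2=|\dot X|_0^2 .
\]
Thus \eqref{three} holds with $\chi=0$.

\emph{The rational map.} Here $\phi=\phi_a$ and $S=2/(1-\nu)^2$. The Legendre relations $\nu P_N'-P_{N-1}'=NP_N$ and $P_N'-\nu P_{N-1}'=NP_{N-1}$ give
\begin{equation}\label{legendre}
(1-\nu)\Pi'=N\Psi,\qquad(1+\nu)\Psi'=-N\Pi .
\end{equation}
Define
\[
\chi(\nu)=N\int_{-1}^\nu\frac{\Pi(s)}{1-s}\,ds=-\int_{-1}^\nu\phi\,\Psi' .
\]
Then $G=(1-\nu)Y'=(1-\nu)X'+Na\Pi$ has degree less than $N$, because the leading terms cancel. At the nodes, $G$ equals $(1-\nu)X'$. By exactness,
\[
\int_{-1}^1\frac{\|Y'\|^2}{S}=\frac12\int_{-1}^1\|G\|^2=\frac12\sum_iw_i\|G(\nu_i)\|^2=|\dot X|_0^2 .
\]
This is the first bound in \eqref{three}.

Write $\Psi_i=\Psi(\nu_i)$ and $\chi_i=\chi(\nu_i)$. From \eqref{weights} and \eqref{nodes},
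\[
h_i\asymp\frac{iN}{i'^3},\qquad\tau_i\asymp\frac{(i-1)^2}{i'^2},\qquad\Psi_i^2\asymp\frac{i'}{iN}.
\]
Hence $\tau_i^2\Psi_i^2\le Ch_i$ for all $i$, and $\tau_i^2\Psi_i^2\asymp h_i$ for $i\ge N/2$. Next, \eqref{legendre} gives the Sonin-type identity $(\phi\Psi^2+\Pi^2)'=S\Psi^2$, so that $\int_{-1}^{\nu_i}S\Psi^2=\tau_i\Psi_i^2$. Integration by parts and the Cauchy-Schwarz inequality now yield
\[
|\chi_i|\le\tau_i|\Psi_i|+\Big|\int_{-1}^{\nu_i}S\Psi\Big|\le2\tau_i|\Psi_i|\le C\sqrt{h_i}.
\]
This is the second bound.

By \eqref{legendre}, $\Psi'$ has constant sign between consecutive nodes. The values $\Psi_i$ alternate in sign, as those of $\Pi'$ do. Therefore
\[
|\chi_{i+1}-\chi_i|\ge\tau_i|\Psi_{i+1}-\Psi_i|\ge\tau_i|\Psi_i|\qquad(i<N).
\]
Consider the indices with $2\le i'\le N^{2/3}$. There are at least $N^{2/3}/2$ of them, and each has $i\ge N/2$ and $h_i\ge1/C$. Since $a(\chi_{i+1}-\chi_i)$ is the increment of $Y-X$, it follows from \eqref{mesh} that
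\begin{align*}
\|a\|^2&\le C\,\frac{\|Y(\nu_{i+1})-Y(\nu_i)\|^2+\|X_i\|^2+\|X_{i+1}\|^2}{\tau_{i+1}-\tau_i}\\
&\le C\Big(\int_{\nu_i}^{\nu_{i+1}}\frac{\|Y'\|^2}{S}+h_i\|X_i\|^2+h_{i+1}\|X_{i+1}\|^2\Big).
\end{align*}
Summation over these indices gives the third bound in \eqref{three}.

\emph{Conclusion for all three maps.} Inequality \eqref{energy} follows from \eqref{identity} and \eqref{three}. Also by \eqref{three},
\[
\|X_i-X_j\|\le|\dot X|_0|\tau_i-\tau_j|^{1/2}+C\|a\|\big(\sqrt{h_i}+\sqrt{h_j}\big).
\]
For $i\ne j$, \eqref{mesh} gives $h_i+h_j\le C|\tau_i-\tau_j|$, which proves the first part of \eqref{sobolev}.

For the second part, let $j\ge i$ be the least index with $h_i+\dots+h_j\ge h_*$. It exists because $h_N\ge h_*$. Some $l\in[i,j]$ has $\|X_l\|\le|X|_0/\sqrt{h_*}$. By \eqref{mesh} and the minimality of $j$, $\tau_l-\tau_i\le Ch_*$. The first part then bounds $\|X_i\|$.
\end{proof}

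Some approximation facts are recorded next. The weights are positive and the degree of exactness tends to infinity, so the quadrature measures converge weakly to Lebesgue measure. Hence $\sum_{\tau_i\le t}h_i\to t$, locally uniformly by monotonicity. The left limit and the value of this sum at $\tau_i$ are the endpoints of the $i$th step. Therefore
\begin{equation}\label{clock}
[\tau](t)\to t\quad\text{locally uniformly as }N\to\infty .
\end{equation}
Let $Z$ be a fixed polynomial with $Z(1)=0$, and put $z=Z\circ\phi^{-1}$. Then
\begin{equation}\label{test}
[Z]\to z\quad\text{and}\quad[\dot Z]\to\dot z\quad\text{in }\mathcal L_2 .
\end{equation}
Indeed, the convergence is locally uniform by \eqref{clock}. The norms agree for large $N$, because $S\|Z\|^2$ and $\|Z'\|^2/S$ are polynomials.

These functions $z$ are dense in $\cH^1$. To see this, note that $\|z\|_{\cH^1}\le C\max\|Z'\|$ for every $Z\in C^1[-1,1]$ with $Z(1)=0$. Every compactly supported $C^1$ function on $[0,\infty)$ arises from such a $Z$, and $Z'$ can be approximated uniformly by polynomials.

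\begin{lemma}[Consistency]\label{Lcons}
For each $T$ there are numbers $\mu_N(T)\to0$ such that every polynomial $X$ of degree at most $N$ satisfies
\[
\sup_{t\le T}\Big\|[X](t)-X_1-\int_0^t[\dot X]\Big\|\le\mu_N(T)\,|X|_1 .
\]
In particular, (C1) holds.
\end{lemma}
\begin{proof}
Take any sequence of polynomials with $N\to\infty$ and $|X|_1\le1$. It suffices to show that the left side tends to zero along a subsequence.

By \eqref{sobolev}, the piecewise linear interpolants of the points $(\tau_i,X_i)$ are uniformly bounded and equicontinuous. By the Arzel\`a-Ascoli theorem and \eqref{clock}, a subsequence of $[X]$ converges locally uniformly to a continuous function $\xi$, and $X_1\to\xi(0)$. Along a further subsequence, $[X]\rightharpoonup\xi$ and $[\dot X]\rightharpoonup\zeta$ weakly in $\mathcal L_2$.

Let $Z$ be a fixed scalar polynomial with $Z(1)=0$. For $N>\deg Z$, the quadrature of $(XZ)'$ is exact, so
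\[
\int_0^\infty\big([\dot X][Z]+[X][\dot Z]\big)=-X_1Z(-1).
\]
By \eqref{test}, $\int_0^\infty(\zeta z+\xi\dot z)=-\xi(0)z(0)$. By density, this holds for all $z\in\cH^1$, and hence $\xi(t)=\xi(0)+\int_0^t\zeta$. Finally, the primitives of $[\dot X]$ are equicontinuous and converge pointwise to the primitive of $\zeta$. They therefore converge uniformly on $[0,T]$.
\end{proof}

\begin{lemma}[Exact Feasibility]\label{Lfeas}
The LGR transcription satisfies (C2).
\end{lemma}
\begin{proof}
Let $(\xi,v)$, $T$, $K$, $g_j$, $x^j$ and $N=N_j$ be as in (C2). Put
\[
F_j(t,y)=\begin{cases}g_j(y,v(t)),&t<T,\\ g_j(y,Ky),&t\ge T,\end{cases}
\]
and define $F$ from $g$ in the same way. The matrix $A(t)=F_y(t,\xi(t))$ is bounded and tends to a Hurwitz matrix $A_\infty$. For polynomials $E$ of degree at most $N$, define
\[
\mathcal ME=\big(E_1,\ (\dot E_i-A(\tau_i)E_i)_{i=1}^N\big).
\]
The range is given the norm $\|(e,y)\|_*=\|e\|+|y|_0$.

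\emph{Step 1: uniform invertibility.} It is claimed that
\begin{equation}\label{inverse}
|E|_1\le C\|\mathcal ME\|_*\qquad\text{for all large }N .
\end{equation}
Otherwise there is a sequence with $N\to\infty$, $|E|_1=1$ and $\|\mathcal ME\|_*\to0$. Lemma~\ref{Lcons} and Gronwall's inequality show that $[E]\to0$ locally uniformly. Since $A(t)\to A_\infty$ and $|E|_0\le1$, the nodal values $(A(\tau_i)-A_\infty)E_i$ tend to zero in $|\cdot|_0$. Thus $|\dot E-A_\infty E|_0\to0$. Let $W$ solve $A_\infty^TW+WA_\infty=-I$. Then
\[
2\sum_ih_iE_i^TW\dot E_i=-|E|_0^2+o(1).
\]
By \eqref{energy} and $E_1\to0$, the left side is at least $-o(1)$. Hence $|E|_0\to0$, and then $|\dot E|_0\to0$. This contradicts $|E|_1=1$ and proves \eqref{inverse}. The domain and the range of $\mathcal M$ both have dimension $n(N+1)$, so $\mathcal M$ is invertible.

\emph{Step 2: an approximate solution.} The function $\xi$ belongs to $\cH^1$, and convergence in $\cH^1$ implies uniform convergence. By density, \eqref{test} and a diagonal choice, there are polynomials $Z=Z^j$ of degree at most $N_j$ with
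\[
[Z]\to\xi,\quad[\dot Z]\to\dot\xi\quad\text{in }\mathcal L_2,\qquad\max_i\|Z_i-\xi(\tau_i)\|\to0 .
\]
By \eqref{clock}, the step function with values $F_j(\tau_i,Z_i)$ converges almost everywhere to $F(t,\xi(t))=\dot\xi(t)$. For large $j$, it is dominated by $C(\|[Z](t)\|+\mathbf 1_{[0,T+1]}(t))$, which converges in $\mathcal L_2$. By the generalized dominated convergence theorem, the step function converges in $\mathcal L_2$. Thus the residuals $F_j(\tau_i,Z_i)-\dot Z_i$ tend to zero in $|\cdot|_0$.

\emph{Step 3: correction.} The polynomial $X=Z+E$ satisfies $X_1=x^j$ and $\dot X_i=F_j(\tau_i,X_i)$ exactly when $E=\mathcal M^{-1}\mathcal R_j(E)$, where
\[
\mathcal R_j(E)=\Big(x^j-Z_1,\ \big(F_j(\tau_i,Z_i+E_i)-A(\tau_i)E_i-\dot Z_i\big)_{i=1}^N\Big).
\]
On the ball $|E|_1\le\rho$, \eqref{sobolev} gives $\|Z_i+E_i-\xi(\tau_i)\|\le C\rho+o(1)$, uniformly in $i$. By the $C^1$ convergence of $g_j$, the Lipschitz constant of $\mathcal R_j$ on this ball is as small as desired when $\rho$ is small and $j$ is large. By Step~2, $\|\mathcal R_j(0)\|_*\to0$. Hence, for a fixed small $\rho$ and all large $j$, the map $\mathcal M^{-1}\mathcal R_j$ sends the ball into itself with Lipschitz constant at most $1/2$. Its fixed point satisfies $|E|_1\to0$.

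Put $U_i=v(\tau_i)$ if $\tau_i<T$, and $U_i=KX_i$ otherwise. Then $([X],[U])\in\cP_{N_j}(g_j)$. Moreover, $\max_i\|X_i-\xi(\tau_i)\|\to0$, which gives the pointwise bounds required in (C2). Finally, $[X]\to\xi$ in $\mathcal L_2$, and $[U]\to v$ in $\mathcal L_2$ by the domination argument of Step~2. The costs therefore converge.
\end{proof}

The main result follows.

\begin{theorem}\label{Tmain}
Suppose that (A1)--(A4) hold, and let $\phi$ be any of the maps in \eqref{maps}. Fix $T_s>0$, $r_0\ge1$, $c>0$ and $\kappa\in(0,1]$. For every sufficiently large $r$, there are positive constants $N_*,\gamma_*,\delta_*,M,\alpha$ such that the following holds whenever $(x_0,\theta)\in\Omega(r_0,c)$, the data term is $(\lambda,\Delta)$-informative, and \eqref{tuning} is satisfied.

The NLP \eqref{nlp}--\eqref{nlpcon} is feasible at every sampling instant. If it is solved to within $\sigma\|x_k\|^2$ of its global minimum and $v_k=[U]$ is applied, then the true plant \eqref{plant} satisfies \eqref{res1} and \eqref{res2}. In particular, for $d=0$ and each fixed $N\ge N_*$,
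\[
\|x(t)\|\le Me^{-\alpha t}\|x_0\|,\qquad J(x,u)\le(1+\kappa)V(x_0,\theta),
\]
and $\hat\theta_k\to\theta$ exponentially if $\Delta=0$.
\end{theorem}
\begin{proof}
Property (C0) is immediate from the collocation equations. Lemmas~\ref{Lcons} and~\ref{Lfeas} give (C1) and (C2). Theorem~\ref{Tgen} therefore applies.
\end{proof}

\begin{remark}
The bound $\|X_i\|\le r$ can be omitted if $\|f(x,u,\vt)\|\le L(\|x\|+\|u\|)$ on $\R^n\times\cU\times\Theta$. In that case, \eqref{compare} and \eqref{sobolev} give $\|X_i\|\le C\|x_k\|$ for every accepted solution.
\end{remark}

\begin{remark}
With the parameter fixed at $\theta$, Lemmas~\ref{Lup} and~\ref{Llow} give convergence of the optimal values of the infinite-horizon LGR method itself. For every $\eta>0$, with first $r$ and then $N$ sufficiently large, the minimal discrete cost differs from $V(x,\theta)$ by at most $\eta\|x\|^2$, uniformly on $\Omega(r_1,c)$.
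\end{remark}

\section{Examples}\label{Examples}
Two scalar examples show the role of the hypotheses. In both, $\Theta=\cU=[-1,1]$ and $d=0$. Any exact record with $x_H\not\equiv0$ gives $\epsilon(\vt)=\lambda(\vt-\theta)^2$ in \eqref{data}, with $\lambda=\int x_H^2>0$.

\subsection{Example 1}
This example shows that the condition on $\gamma\lambda$ in \eqref{tuning} has the correct order. Let
\[
f(x,u,\vt)=\vt x+u,\qquad\theta=1,\qquad T_s=1,\qquad\sigma\le1/16 .
\]
The null-controllable region is $(-1,1)$. The model $\vt=-1$ with zero input has cost $x^2/2$. By (C2) and (C0), for large $N$ and $r$ this model has a feasible prediction of cost at most $9x^2/16$ from every $x\in(0,1]$. If $0<x_k\le1$ and $x_k^2\ge32\gamma\lambda$, comparison with this prediction gives
\[
\|v_k\|_2^2\le\tfrac{10}{16}x_k^2+4\gamma\lambda\le\tfrac34x_k^2 .
\]
By variation of constants and the Cauchy-Schwarz inequality,
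\[
x_{k+1}\ge\Big(e-\sqrt{3(e^2-1)/8}\Big)x_k>1.1\,x_k .
\]
Thus, if $0<x_0<1$ and $\gamma\lambda\le x_0^2/32$, the state leaves the null-controllable region for all large $N$.

\subsection{Example 2}
This example shows that, without (A4), the conclusion of \cite[Theorem~2]{Anubi} need not carry over to the plant for any $\gamma$. Exact predictions and exact minimization are used, with
\[
f(x,u,\vt)=\vt x+\sin^2x-u^2,\qquad\theta=0 .
\]
Assumptions (A1)--(A3) hold. Moreover, $V(x,0)\le C|x|$ near the origin. For $x<0$, use $u=0$. For $x>0$, use $u=1$ until the state reaches zero, and $u=0$ afterwards.

Let the current state be a small number $s>0$. The choice $\vt=-s^{2/3}$, $v=0$ has objective at most $(1+\gamma\lambda)s^{4/3}$. If $\vt\ge-8s$, then $-\dot\xi\le16\,\ell(\xi,v)$ while $\xi\in[s/2,s]$. A prediction of finite cost must cross this interval, so its cost is at least $s/32$. For small $s$, such parameters are therefore not optimal.

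Now let $\vt\le-8s$, and let $y(t)\in(0,s]$ be the prediction with zero input. For any other prediction $(\xi,v)$, the comparison principle gives $z=y-\xi\ge0$. Since $\sin^2y-\sin^2\xi\le2sz$, it follows that $\dot z\le-6sz+v^2$. Hence
\[
\int_0^\infty(y^2-\xi^2)\le2s\int_0^\infty z\le\frac13\int_0^\infty v^2 .
\]
A nonzero input thus costs more than it saves. The minimum is attained, because the zero-input cost is continuous on $-1\le\vt\le-8s$, and every minimizer has $v=0$.

The plant consequently follows $\dot x=\sin^2x$ until it leaves a fixed neighborhood of the origin. The closed loop is unstable for every $\gamma>0$ and $T_s>0$, although the data are exact and exciting.

\section{Conclusion}\label{Conclusion}
Joint optimization of the input and the parameter estimate has been shown to stabilize the true plant exponentially with finitely many LGR nodes. The main hypotheses are a stabilizable linearization, informative data, and a penalty weight of the order of the squared initial state. The result covers every compact set of null-controllable states, and it yields nearly optimal cost and parameter convergence up to the accuracy of the data.

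Some limitations remain. The threshold $N_*$ is obtained by compactness, is not explicit, and may depend on the sampling time. The collocation equations are assumed to be satisfied exactly, and the NLP must be solved nearly globally. Explicit bounds on $N_*$ and guarantees for local solvers are left for future work.

\end{document}
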